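# A Short Proof of the Push–Relabel Time Bound for Markov Random Fields with Convex Deviation and Linear Separation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum [2001] showed that a Markov random field problem with convex deviation costs and linear separation costs can be solved in the time of one push–relabel minimum cut computation plus $O(n\log U)$. For $n$ integer variables with ranges of length at most $U$, and $m$ arcs, the bound is $O(mn\log(2+n^2/m)+n\log U)$. We give a short proof of this bound, assuming unit cost arithmetic and function evaluation. The algorithm finds the median of the optimal values on a graph that stays fixed, and then starts afresh on pieces with at most half the nodes. The only result used without proof is the time bound for dynamic trees. The strongly polynomial bounds for quadratic deviation costs, and for piecewise linear ones with few pieces, follow from the same argument.

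**Key Words and Phrases:** Convex optimization, Markov random fields, parametric minimum cut, total variation

## 1. Introduction

To restore a noisy image, one looks for pixel colors that are close to the observed ones and vary little between neighbors. Let the pixels be the nodes of a directed graph $G=(V,A)$ with $n$ nodes and $m\ge1$ arcs. Giving node $j$ the color $x_j$ incurs a convex *deviation cost* $f_j(x_j)$. Each arc $(i,j)$ incurs a linear *separation cost* with coefficient $c_{ij}\ge 0$. The image segmentation problem is

$$
\text{(IS)}\qquad
\begin{array}{ll}
\text{Min} & \displaystyle\sum_{j\in V}f_j(x_j)+\sum_{(i,j)\in A}c_{ij}\max\{x_i-x_j,0\}\\[2mm]
\text{subject to} & \ell_j\le x_j\le u_j,\quad x_j \text{ integer},\quad j\in V.
\end{array}
$$

The bounds $\ell_j\le u_j$ are integers, and $U\ge2$ is an upper bound on every $u_j-\ell_j$. With two colors, (IS) is the minimum cut problem. With $c=0$, it is the minimization of $n$ unrelated convex functions.

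### 1.1. Results to Date

Hochbaum [2001], extending the work of Hochbaum and Queyranne [2003], solves (IS) in three steps. An exchange argument shows that the level sets of an optimal solution are minimum cuts. A parametric procedure then lists the values at which the cut changes. Finally, a convex function is minimized between each two such values. The first step now has a short proof by summation over level sets [Chambolle 2005; Darbon and Sigelle 2006; Chambolle and Darbon 2009], which we reproduce in Section 3.

The remaining difficulty is the running time, which rests on Gallo et al. [1989]. They showed that the push–relabel algorithm of Goldberg and Tarjan [1988] handles $O(n)$ monotone parameter values within its usual time bound. To find all breakpoints for affine capacities, they run it from both ends of an interval at once, contract the graph after each cut, and treat the runs in the larger subproblem as continuations of earlier runs. Gusfield and Martel [1992] removed the restrictions on order and on affine capacities, and thereby allowed binary search. Beines et al. [2024] need only one run, but their bound is $O(n^2m)$ and they require roots of the capacity functions.

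We use two other known ideas. Splitting at a minimizer of the sum of the costs comes from the decomposition methods of Eisner and Severance [1976], Fujishige [1980] and Groenevelt [1991]. Recursing on parts with at most half the nodes appears in the parametric cut algorithm of Axiotis et al. [2021].

### 1.2. Our Results

Let $T(n,m)=mn\log(2+n^2/m)$. We prove Hochbaum's theorem in the following form.

**THEOREM 1.1.** *Assume that arithmetic operations, including rounding, and evaluations of a single $f_j$ take unit time. Then (IS) can be solved deterministically in time $O(T(n,m)+n\log U)$. If the $f_j$ are explicitly given linear or convex quadratic functions, time $O(T(n,m))$ suffices. If they are convex and piecewise linear, each given by a sorted array of at most $N$ pieces, time polynomial in $n$ and $\log N$ suffices.*

Here $T$ is the push–relabel bound, as in the analysis of Hochbaum [2001, Section 4.4]. Neither that proof nor this one is a reduction to an arbitrary minimum cut algorithm.

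We keep the two opposite runs of Gallo et al. The simplification lies in how they are used.

1. Both runs stay on one fixed graph and search for one number, the median. No flow or label is carried through a contraction, reflected, or passed to a recursive call. The cost of the recursion is a geometric series.
2. There is no test for breakpoints and no final minimization phase. Every variable receives its value as the median of some call.
3. Between cut computations we bisect on a one-dimensional function for a limited time. This pays for the cuts that separate no nodes. Such cuts arise when midpoints are used, and the recurrence in Hochbaum [2001, Section 4.2.1] has no term for them.

No theorem on parametric flows is assumed. The known property of push–relabel that we need is proved in Section 4.1.

## 2. The Complexity Model

We work in the unit cost model of Theorem 1.1. Hochbaum also allows two functions to be added in constant time, which we do not need.

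Isolated nodes can be solved separately, so assume $m\ge n/2$. Since $T$ increases with $m$, this gives $n^2\log n=O(T(n,m))$.

Let $\ell=\min_j\ell_j$ and $u=\max_j u_j$. If an integer between them lies in no range, translating all the higher ranges and their functions down by one changes the objective by a constant. After sorting the ranges we can close all such gaps at once. We may therefore assume $u-\ell+1\le n(U+1)$.

For integer $\lambda$, define the *weights*

$$
w_j(\lambda)=\begin{cases}-M&\text{if }\lambda\le\ell_j,\\ f_j(\lambda)-f_j(\lambda-1)&\text{if }\ell_j<\lambda\le u_j,\\ M&\text{if }\lambda>u_j.\end{cases}
$$

Here $M$ exceeds $\sum c_{ij}$ and the absolute values of the first and last differences of every $f_j$. By convexity, each $w_j$ is nondecreasing.

## 3. The Binary Case and the Threshold Theorem

### 3.1. The s-Excess Problem

For $S\subseteq V$, write $\bar S=V\setminus S$, and let $c(S,S')$ be the total capacity $c_{ij}$ of the arcs from $S$ to $S'$. For a vector $w$, let $w(S)=\sum_{j\in S}w_j$. The *s-excess problem* is to minimize

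$$E_w(S)=w(S)+c(S,\bar S).$$

**LEMMA 3.1.** *If $w\le w'$, $S$ minimizes $E_w$, and $S'$ minimizes $E_{w'}$, then $S\cap S'$ minimizes $E_{w'}$.*

PROOF. Cut capacity is submodular, and $w(S'\setminus S)\le w'(S'\setminus S)$. Hence

$$E_w(S\cup S')+E_{w'}(S\cap S')\le E_w(S)+E_{w'}(S').$$

The claim follows because $E_w(S\cup S')\ge E_w(S)$. □

Write $E_\lambda$ for $E_{w(\lambda)}$. By the lemma, $E_\lambda$ has a smallest minimizer $S_\lambda$, contained in all the others, and $S_\lambda\supseteq S_{\lambda+1}$.

### 3.2. The Threshold Theorem

By the choice of $M$, we have $j\in S_\lambda$ for $\lambda\le\ell_j$ and $j\notin S_\lambda$ for $\lambda>u_j$. In particular, $S_\ell=V$ and $S_{u+1}=\emptyset$.

**THEOREM 3.1.** *The vector with entries $x_j^*=\max\{\lambda:j\in S_\lambda\}$ is optimal for (IS).*

PROOF. The preceding remark shows that $x^*$ is feasible. For any feasible $x$, the differences of $f_j$ telescope, and $\max\{x_i-x_j,0\}$ counts the integers $\lambda$ with $x_i\ge\lambda>x_j$. So the objective equals a constant plus

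$$\sum_{\lambda=\ell+1}^{u}E_\lambda(\{j:x_j\ge\lambda\}).$$

Since the sets $S_\lambda$ are nested, $\{j:x^*_j\ge\lambda\}=S_\lambda$. Thus $x^*$ minimizes every term. □

For $a<b$, the *piece* of the interval $[a,b)$ is $P=S_a\setminus S_b=\{j:a\le x_j^*<b\}$. Each piece can be solved on its own.

**LEMMA 3.2.** *Give the subgraph induced by $P$ the weights $w_j(\lambda)+c(\{j\},\bar S_a)-c(S_b,\{j\})$. For $a\le\lambda\le b$, the smallest minimizer of its s-excess problem is $S_\lambda\cap P$.*

PROOF. The s-excess of $X\subseteq P$ in the subgraph is $E_\lambda(S_b\cup X)-E_\lambda(S_b)$, and $S_b\subseteq S_\lambda\subseteq S_a$. □

The new weights differ from the old ones by constants. They are still nondecreasing, and storing one accumulated constant per node keeps their evaluation time at $O(1)$.

## 4. The Algorithm

Fix an integer $k\ge2$, to be chosen in Section 4.4. Until then, $V$, $n$ and $m$ refer to the graph at hand, which may be a piece of the input graph. Put

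$$\tau=(m+n+n^2/k)\log_2 k.$$

### 4.1. Monotone Parameter Values

We use the following fact about dynamic trees [Sleator and Tarjan 1983; 1985], in the form given by Goldberg and Tarjan [1988, Section 5]. A rooted forest with values on its arcs can be stored in $O(n)$ space under these operations:

- linking a root to a node of another tree, or cutting an arc;
- finding the root or the size of a node's tree, or reading an arc's value;
- finding an arc of minimum value on the path from a node to its root, or adding a constant to all values on that path.

If the forest starts without arcs and no tree ever has more than $k$ nodes, each operation takes amortized time $O(\log k)$.

The next lemma is essentially due to Gallo et al. [1989]. Its proof adapts that of Goldberg and Tarjan.

**LEMMA 4.1.** *There is a deterministic procedure, called a* sweep, *that receives vectors $w^1\ge w^2\ge\cdots$ one at a time and returns the smallest and largest minimizers of each $E_{w^t}$. It uses $O(n+m)$ space and handles $q$ vectors in time $O((n+q)\tau)$.*

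PROOF. Add any missing reverse arcs with capacity zero. Maintain residual capacities $r\ge0$ and excesses $e$, initially $r=c$ and $e=-w^1$. Sending $\delta$ along $(i,j)$ subtracts $\delta$ from $r_{ij}$ and $e_i$ and adds it to $r_{ji}$ and $e_j$. When $w^t$ arrives, add $w^{t-1}-w^t\ge0$ to $e$. For the current vector $w$, both operations preserve the identity

$$E_w(S)=r(S,\bar S)-e(S)\qquad\text{for all }S\subseteq V.\tag{1}$$

Also maintain labels $d_i\in\{0,\dots,n\}$, initially zero, such that

$$r_{ij}>0\ \Rightarrow\ d_i\le d_j+1,\qquad\qquad e_i<0\ \Rightarrow\ d_i=0.\tag{2}$$

Node $i$ is *active* if $e_i>0$ and $d_i<n$. Arc $(i,j)$ is *residual* if $r_{ij}>0$, and *admissible* if in addition $d_i=d_j+1$. Keep a forest of admissible arcs directed toward the roots, initially empty, with at most $k$ nodes in each tree.

*Steps.* While there is an active node, choose one, $i$, of highest label. If $i$ is a root, look for an admissible arc $(i,j)$. Then take the first applicable step.

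- *Relabel.* If $i$ is a root with no admissible arc, cut the forest arcs entering $i$ and increase $d_i$ by one.
- *Link.* If $i$ is a root and the trees of $i$ and $j$ have at most $k$ nodes together, add $(i,j)$ to the forest. These trees are distinct because $d_j<d_i$.
- *Push.* If $i$ is not a root, take its path to the root. Otherwise take $(i,j)$ followed by the path from $j$ to its root. Along this path send the smaller of $e_i$ and the least residual capacity, and cut the forest arcs that become saturated.

These steps preserve (2) and keep the forest admissible.

*Output.* When no node is active, all nodes of positive excess have label $n$. By (2), no residual path leads from them to a node of negative excess. By (1), the minimizers are then exactly the sets that contain all nodes of positive excess, contain none of negative excess, and have no outgoing residual arc. The smallest consists of the nodes reachable from positive excess. The largest consists of the nodes that cannot reach negative excess. Two graph searches find them.

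*Number of steps.* There are at most $n^2$ relabels. An inadmissible arc $(i,j)$ stays inadmissible until $d_i$ increases, because labels never decrease and $r_{ij}$ grows only when $d_j>d_i$. Forest arcs are cut only on becoming inadmissible. So each arc is linked, cut and saturated at most once per label of its tail, and there are $O(nm)$ links, cuts and saturating pushes.

Every other push empties its starting node and leaves the forest unchanged. Call a root *big* if its tree has more than $k/2$ nodes, and *small* otherwise. We count these pushes by where they start.

(a) *At a non-root.* Pushes deliver excess only to roots. A node is therefore emptied as a non-root at most once after each time it is linked or a vector arrives. This gives $O(nm+qn)$ pushes.

(b) *At a big root.* Relabels and new vectors divide the run into at most $n^2+q$ stages. Within a stage the chosen label never increases and excess moves only to lower labels, so no node is emptied twice. A stage begins with at most $2n/k$ big roots, and each link or cut creates at most one more. This gives $O((n^2+q)n/k+nm)$ pushes.

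(c) *At a small root.* No link was possible, so the push ends at a big root. The number of active small roots thus drops by one. That number grows by at most two per cut, one per other push, and $n$ per vector, and in no other way. So these pushes are bounded by a constant times the preceding counts.

In total there are $O(nm+n^2+qn+n^3/k)$ steps and cuts.

*Time.* Store the residual capacities of forest arcs in dynamic trees. Those of their reverse arcs follow from $r_{ij}+r_{ji}=c_{ij}+c_{ji}$. Each step and each cut takes $O(1)$ tree operations.

A node resumes its search for an admissible arc where it last stopped, and starts over only when relabeled. These searches, and the scans for entering forest arcs at relabels, take $O(nm)$ time plus $O(1)$ per step. Keep the active nodes in buckets by label. The highest active label rises only by one at a relabel and by at most $n$ at a new vector, so scanning the buckets takes $O(n^2+qn)$ time. Each output takes $O(m+n\log k)$ time. The sum is $O((n+q)\tau)$. □

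A sweep given the vectors $w(\lambda)$ computes $S_\lambda$ for decreasing values of $\lambda$. Call it the *falling* sweep.

The *rising* sweep runs on the reversed graph with the vectors $-w(\lambda)$, for increasing values of $\lambda$. Its objective at $X$ is $E_\lambda(\bar X)-\sum_jw_j(\lambda)$, so $S_\lambda$ is the complement of its largest minimizer.

### 4.2. Identifying the Median

Start with integers $a<b$ such that $S_a=V$ and $S_b=\emptyset$. We shrink the interval while maintaining

$$|S_a|>n/2\ge|S_b|.$$

To *probe* an integer $\lambda$ with $a<\lambda<b$, compute $S_\lambda$ and proceed as follows.

- If $|S_\lambda|>n/2$, set aside the piece of $[a,\lambda)$ and put $a\leftarrow\lambda$.
- Otherwise, set aside the piece of $[\lambda,b)$ and put $b\leftarrow\lambda$.

The piece set aside lies in $\bar S_\lambda$ in the first case and in $S_\lambda$ in the second. Either way it has at most $n/2$ nodes.

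**LEMMA 4.2.** *Any $q$ successive probes, chosen adaptively, take time $O((n+q)\tau)$.*

PROOF. Keep a rising sweep that has received only values at most $a$, and a falling sweep that has received only values at least $b$. To probe $\lambda$, save copies of both and give $\lambda$ to both. Execute their instructions alternately until one returns $S_\lambda$.

If $\lambda$ replaces $a$, let the rising sweep finish and restore the falling sweep from its copy. If $\lambda$ replaces $b$, do the opposite. The sweep that is restored has executed at most one instruction more than the sweep that is kept.

The work kept over all probes forms two sweeps of at most $q$ vectors each, so Lemma 4.1 bounds it, and hence also the work discarded. Copying, evaluating the weights and building the piece as in Lemma 3.2 take $O(n+m)$ time per probe. □

It remains to choose the probes. The current piece $P=S_a\setminus S_b$ is nonempty. Consider the nondecreasing function

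$$g(\lambda)=E_\lambda(S_a)-E_\lambda(S_b)=\sum_{j\in P}w_j(\lambda)+c(S_a,\bar S_a)-c(S_b,\bar S_b).$$

After $O(n+m)$ preparation, it can be evaluated in time $O(|P|)$. We have $g(a)<0$, since $S_a$ is the smallest minimizer of $E_a$. We have $g(b)\ge0$, since $S_b$ minimizes $E_b$.

**LEMMA 4.3.** *If $g(a')<0\le g(b')$, then $S_{a'}\ne S_b$ and $S_{b'}\ne S_a$.*

PROOF. At $a'$, the set $S_a$ is strictly better than $S_b$. At $b'$, the set $S_b$ is at least as good as $S_a$, and is smaller. □

### 4.3. The Formal Description of the Algorithm

The input to the procedure satisfies $S_a=V$ and $S_b=\emptyset$. The first call has $a=\ell$ and $b=u+1$.

> **procedure median-split** $(G,w,a,b)$
>
> *Step* (1). While $b-a>1$, perform the following *round*.
>
> - Form $P$ and $g$, and put $(a',b')=(a,b)$.
> - Bisect $[a',b']$ at integer midpoints, keeping $g(a')<0\le g(b')$. Stop when $b'-a'=1$ or after $\lceil\tau/|P|\rceil$ bisections.
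> - For $\lambda=a'$ and then $\lambda=b'$, probe $\lambda$ if it lies strictly between the current $a$ and $b$.
>
> *Step* (2). Output $x_j^*=a$ for all $j\in S_a\setminus S_b$.
>
> *Step* (3). Discard both sweeps. Call **median-split** on each nonempty piece that was set aside, with its interval and the weights of Lemma 3.2.

Each round makes at least one probe, so Step (1) ends with $b=a+1$. Step (2) is then correct by the definition of $x^*$, and Step (3) is correct by Lemma 3.2 and induction. By Theorem 3.1, the output is optimal.

### 4.4. The Complexity of the Algorithm

PROOF OF THEOREM 1.1. Let $n$ and $m$ again refer to the input graph, and take $k=2+\lfloor n^2/m\rfloor$. Consider a call on $n'$ nodes, and let $\tau'$ be its value of $\tau$.

The bisections of a round take $O(\tau')$ time, since $|P|\le\tau'$. By Lemma 4.2, a call with $R$ rounds therefore takes $O((n'+R)\tau')$ time, not counting its recursive calls.

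Suppose a round leaves $P$ unchanged. Then each of its probes returns $S_a$ or $S_b$. By Lemma 4.3, a probe at $a'$ returns $S_a$ and a probe at $b'$ returns $S_b$. So the round ends with $(a,b)=(a',b')$. Call such a round *idle* unless it is the last round of the call. Since $P$ can shrink at most $n'-1$ times, at most $n'$ rounds are not idle. The call thus costs $O(n'\tau')$, plus $O(\tau')$ for each idle round.

*The terms $n'\tau'$.* The calls at depth $t$ work on disjoint subgraphs with at most $n/2^t$ nodes each. Their values $\tau'$ sum to at most $(m+n+n^2/k)\log_2k=O(m\log k)$. These terms therefore total

$$\sum_{t\ge0}\frac n{2^t}\,O(m\log k)=O(T(n,m)).$$

*The idle rounds.* An idle round ends with $b'-a'>1$, so it makes all $h=\lceil\tau'/|P|\rceil$ bisections. It lowers $\lceil\log_2(b-a)\rceil$ by at least $h$. Pay for it by charging $h$ to each node of $P$. The interval of the piece containing a given node only shrinks, both within a call and on passing to a recursive call. Each node is thus charged at most $\lceil\log_2(u-\ell+1)\rceil=O(\log n+\log U)$ in all.

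Adding the two contributions gives

$$O\!\left(mn\log\Big(2+\frac{n^2}{m}\Big)+n\log U\right).$$

*Special deviation costs.* Replace the bisections by a direct computation of the integer $\mu$ with $g(\mu)<0\le g(\mu+1)$, and put $(a',b')=(\mu,\mu+1)$. No round is then idle. Every round splits a piece or ends a call, and every call outputs at least one variable. So there are fewer than $2n$ rounds in all, and the time is $O(T(n,m))$ plus that of computing their values $\mu$.

For linear or quadratic $f_j$, the function $g$ is affine on each interval $(z,z']$ between consecutive points of the sorted list of $a$, $b$ and all $\ell_j,u_j$. A binary search in this list, followed by solving one linear inequality, finds $\mu$ in $O(n\log n)$ time. The total is $O(n^2\log n)=O(T(n,m))$.

For piecewise linear $f_j$, some $j$ has $w_j(\mu)\ne w_j(\mu+1)$. Hence $\mu$ is $\ell_j$, $u_j$, or the floor or ceiling of a breakpoint of $f_j$. It is the largest such candidate at which $g$ is negative. Binary searches in the sorted arrays find it with $O(n\log 2N)$ evaluations of $g$, each taking $O(n\log 2N)$ time. □

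## 5. Conclusions

For convex deviation and linear separation costs, the bound $O(T(n,m)+n\log U)$ comes from two kinds of halving. Halving the number of nodes gives the first term, and halving the ranges gives the second. Flow computations enter only through the sweep of Lemma 4.1. The argument does not settle whether a single sweep direction suffices for this bound, or whether the sweep can be replaced by an arbitrary minimum cut algorithm.
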